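# A Short Proof of Privacy and Accuracy for Nash Equilibrium Seeking with Perturbed Marginal Payoffs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the main result of Wang, Ding, Leng, Ren, and Shi on private Nash equilibrium seeking in linear quadratic network games. In their algorithm, each of $n$ players perturbs her marginal payoff once with Laplace noise, and the players then run a gradient iteration over a connected undirected graph. The marginal payoffs are private and the influence matrix is not. For small step sizes, the result asserts differential privacy, convergence in expectation, and a bound on the limiting mean-square error. The original accuracy proof uses two Schur complement estimates and a geometric series for the noise. We remove both by measuring the states from the solution of the perturbed equilibrium equation, which makes the recursion noise-free. Under a weaker step-size condition, this yields the limiting error exactly. Under the original condition, it yields the original bound divided by $n^2$.**

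***Index Terms*—Differential privacy, linear quadratic network game, network linear equation.**

## I. Introduction

In a linear quadratic network game, each player's payoff combines a marginal benefit from her own action with spillovers from the actions of others [2]. The Nash equilibrium solves a linear equation of which each player knows one row. The players can therefore compute it by exchanging estimates, but these messages disclose their marginal benefits.

Wang, Ding, Leng, Ren, and Shi [1] proposed to randomize each marginal benefit once, before any message is sent. Their main result [1, Section III-B] has a privacy part, Theorem 1, and an accuracy part, Theorem 2. Nearly all the work lies in the second part. We reprove both parts with no additional hypothesis.

### A. Related Work

The accuracy proof in [1] writes the iteration matrix in a Laplacian eigenbasis. It bounds the spectrum at each end by a Schur complement, and then sums the effect of the noise over time. We know of no other proof of that theorem.

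Our ingredients are standard. The privacy argument is the Laplace mechanism followed by post-processing [3], [4], as in [1]. Perturbing an objective once, and comparing the perturbed solution with the true one, is the functional perturbation approach of Nozari, Tallapragada, and Cortés [5]. Chen and Shi [6] adapted it to games. They bound the distance between the two equilibria of a strongly monotone game under truncated Laplace noise, and their viewpoint is the closest to ours. Our stability argument is that a Laplacian term plus local data terms is positive definite when the graph is connected and the data have full rank. This is familiar from distributed estimation [7] and network linear equations [8]–[10]. We include its proof.

### B. Contributions

**The Argument:** The equilibrium equation is square and nonsingular, so it remains exactly solvable after noise is added to its right-hand side. Its perturbed solution is a common fixed point of all the players' updates. The limiting error can be read from that solution, and no estimate of the convergence rate is needed. The constant in [1] then follows by a scalar comparison.

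**Privacy vs Accuracy:** For step sizes satisfying (5) below, we find the limiting mean-square error exactly. At a given noise level it depends on the influence matrix alone. For the smaller step sizes allowed in [1], it is at most $1/n^2$ times the bound given there.

The two further algorithms of [1, Section IV], which aim to protect the influence matrix as well, are not treated here.

### C. Paper Outline

Section II describes the game and the privacy requirement. Section III states the algorithm and the results, Section IV proves them, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_F$ for the Frobenius norm. The vector $[\mathbf v_1;\dots;\mathbf v_n]$ is the stack of $\mathbf v_1,\dots,\mathbf v_n$.

## II. Problem Formulation

### A. Quadratic Network Games

Each player $i\in\mathrm V=\{1,\dots,n\}$, $n\ge2$, chooses $a_i\ge0$ and receives
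$$u_i=b_ia_i-\tfrac12a_i^2+\sum_{j\ne i}g_{ij}a_ia_j. \tag{1}$$
Let $\mathbf b=[b_1;\dots;b_n]$, and let $\mathbf G=(g_{ij})$, with zero diagonal, be the influence matrix. Write $\mathbf A=\mathbf I-\mathbf G$, and let $\mathbf h_i^\top$ be its $i$-th row. In [1], $\mathbf A$ is invertible and both $\mathbf A^{-1}$ and $\mathbf b$ are entrywise nonnegative, so that
$$\mathbf a^*=\mathbf A^{-1}\mathbf b \tag{2}$$
is a Nash equilibrium. Our proofs use only the invertibility of $\mathbf A$, which is assumed throughout.

### B. Distributed Computing with Differential Privacy

The players communicate over a connected undirected graph with edge set $\mathrm E$ and neighbor sets $\mathrm N_i$. All edges have weight $w$, where $0<w\le1/(1+\max_i|\mathrm N_i|)$. By connectivity and Gershgorin's theorem, the weighted Laplacian $\mathbf L$ has eigenvalues
$$0=\lambda_1<\lambda_2\le\dots\le\lambda_n\le2w\max_i|\mathrm N_i|<2.$$
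An eavesdropper sees the transcript $\mathcal M(\mathbf b)$ of all messages up to time $T$.

**Definition 1.** *An algorithm is $\epsilon$-differentially private under $\mu$-adjacency if*
$$\mathbb P(\mathcal M(\mathbf b)\in R)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf b')\in R) \tag{3}$$
*for all Borel sets $R$ and all $\mathbf b,\mathbf b'\in\mathbb R^n$ with $\|\mathbf b-\mathbf b'\|_1\le\mu$.*

## III. Marginal Payoff Privacy

### A. The Algorithm

**Algorithm 1** (from [1]). Fix a step size $s>0$, a noise scale $\sigma>0$, and deterministic initial states $\mathbf x_i(0)\in\mathbb R^n$ that do not depend on $\mathbf b$.

1. Each player $i$ independently draws one number $\gamma_i$ with density $e^{-|y|/\sigma}/(2\sigma)$. It has mean $0$ and variance $2\sigma^2$.
2. At each time $t=0,1,\dots$, player $i$ sends $\mathbf x_i(t)$ to her neighbors and sets
$$\mathbf x_i(t+1)=\mathbf x_i(t)-w\sum_{j\in\mathrm N_i}\big[\mathbf x_i(t)-\mathbf x_j(t)\big]-s\mathbf h_i\big[\mathbf h_i^\top\mathbf x_i(t)-(b_i+\gamma_i)\big]. \tag{4}$$

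We write $\boldsymbol\gamma=[\gamma_1;\dots;\gamma_n]$.

### B. Main Results

The first statement is [1, Theorem 1].

**Theorem 1.** *If $\sigma\ge\mu/\epsilon$, then Algorithm 1 is $\epsilon$-differentially private under $\mu$-adjacency for every horizon $T$.*

For accuracy, put $h_M=\max_i\|\mathbf h_i\|$, and let $\rho_m>0$ be the least eigenvalue of $\frac1n\sum_i\mathbf h_i\mathbf h_i^\top=\frac1n\mathbf A^\top\mathbf A$.

**Theorem 2.** *Suppose that*
$$0<s<(2-\lambda_n)/h_M^2. \tag{5}$$
*Then, for every $i$, the state $\mathbf x_i(t)$ converges to $\mathbf a^*+\mathbf A^{-1}\boldsymbol\gamma$, both for every value of $\boldsymbol\gamma$ and in mean square. Moreover, $\mathbb E\,\mathbf x_i(t)\to\mathbf a^*$ and*
$$\lim_{t\to\infty}\mathbb E\|\mathbf x_i(t)-\mathbf a^*\|^2=2\sigma^2\|\mathbf A^{-1}\|_F^2\le\frac{2\sigma^2}{\rho_m}. \tag{6}$$

The accuracy theorem of [1] is expressed through $\alpha=\max\{|\alpha_1|,|\alpha_2|\}$, where
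$$\begin{aligned}
\alpha_1&=\frac{\lambda_n+2sh_M^2+r_1}{2}-1, & r_1&=\sqrt{\lambda_n^2+4s^2h_M^4},\\
\alpha_2&=\frac{r_2-\lambda_2-s\rho_m}{2}+1, & r_2&=\sqrt{(\lambda_2-s\rho_m)^2+4s^2h_M^4}.
\end{aligned}\tag{7}$$
The next statement is [1, Theorem 2] with an extra factor $1/n^2$ in the bound.

**Theorem 3.** *Suppose that*
$$0<s<\min\left\{\frac{2(2-\lambda_n)}{h_M^2(4-\lambda_n)},\ \frac{\rho_m\lambda_2}{h_M^4}\right\}. \tag{8}$$
*Then $0<\alpha<1$, and for every $i$:*

(i) $\displaystyle\lim_{t\to\infty}\mathbb E\,\mathbf x_i(t)=\mathbf a^*$;

(ii) $\displaystyle\lim_{t\to\infty}\mathbb E\|\mathbf x_i(t)-\mathbf a^*\|^2\le\frac1{n^2}\cdot\frac{2ns^2\sigma^2h_M^2}{(1-\alpha)^2}$.

Taking $\sigma=\mu/\epsilon$ in Theorems 1 and 2 makes the trade-off explicit. Under (5), a privacy budget $\epsilon$ gives each player a limiting mean-square error of exactly $2(\mu/\epsilon)^2\|(\mathbf I-\mathbf G)^{-1}\|_F^2$.

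### C. Numerical Example

The simulations in [1, Section III-C] use $s=0.3$, $\lambda_2=0.085$, and $\lambda_n=1.245$. The table evaluates the two step-size limits from the parameters reported there.

| Influence graph | $h_M$ | $\rho_m$ | Limit in (8) | Limit in (5) |
|---|---|---|---|---|
| Erdős–Rényi | 1.048 | 0.003 | $2.1\times10^{-4}$ | 0.69 |
| Scale-free | 1.027 | 0.015 | $1.1\times10^{-3}$ | 0.72 |
| Community | 1.044 | 0.002 | $1.4\times10^{-4}$ | 0.69 |

With these values, $s=0.3$ lies outside the range (8) but inside the range (5). Theorem 2 therefore covers all three experiments.

## IV. Proofs of Statements

### A. Proof of Theorem 1

The vector $\mathbf b+\boldsymbol\gamma$ has density $p_{\mathbf b}(\mathbf y)=(2\sigma)^{-n}e^{-\|\mathbf y-\mathbf b\|_1/\sigma}$. If $\|\mathbf b-\mathbf b'\|_1\le\mu$, the triangle inequality gives $p_{\mathbf b}\le e^{\mu/\sigma}p_{\mathbf b'}\le e^\epsilon p_{\mathbf b'}$. By (4), $\mathcal M(\mathbf b)=\Psi(\mathbf b+\boldsymbol\gamma)$ for an affine map $\Psi$ that does not depend on $\mathbf b$. Integrating over $\Psi^{-1}(R)$ gives (3). ∎

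### B. Proof of Theorem 2

Let $\hat{\mathbf a}=\mathbf A^{-1}(\mathbf b+\boldsymbol\gamma)=\mathbf a^*+\mathbf A^{-1}\boldsymbol\gamma$, so that $b_i+\gamma_i=\mathbf h_i^\top\hat{\mathbf a}$ for every $i$. In the variable $\mathbf z(t)=[\mathbf x_1(t)-\hat{\mathbf a};\dots;\mathbf x_n(t)-\hat{\mathbf a}]$, the update (4) reads
$$\mathbf z(t+1)=(\mathbf I-\mathbf M)\mathbf z(t),\qquad \mathbf M=\mathbf L\otimes\mathbf I_n+s\,\mathrm{diag}(\mathbf h_1\mathbf h_1^\top,\dots,\mathbf h_n\mathbf h_n^\top).$$
The matrix $\mathbf M$ is deterministic and symmetric. For $\mathbf v=[\mathbf v_1;\dots;\mathbf v_n]$,
$$\mathbf v^\top\mathbf M\mathbf v=w\sum_{\{i,j\}\in\mathrm E}\|\mathbf v_i-\mathbf v_j\|^2+s\sum_{i\in\mathrm V}(\mathbf h_i^\top\mathbf v_i)^2.$$
If this form vanishes, connectivity forces all $\mathbf v_i$ to equal one vector $\mathbf u$. The second sum then gives $\mathbf A\mathbf u=\mathbf 0$, so $\mathbf v=\mathbf 0$. Also, $\|\mathbf M\|\le\lambda_n+sh_M^2<2$ by (5). The eigenvalues of $\mathbf M$ thus lie in $(0,2)$, and $q:=\|\mathbf I-\mathbf M\|<1$.

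Since $\|\mathbf z(t)\|\le q^t\|\mathbf z(0)\|$ and $\mathbb E\|\mathbf z(0)\|^2<\infty$, we have $\mathbf x_i(t)\to\hat{\mathbf a}$ for every $\boldsymbol\gamma$ and in mean square. Mean-square convergence implies convergence of the first two moments. Hence $\mathbb E\,\mathbf x_i(t)\to\mathbb E\,\hat{\mathbf a}=\mathbf a^*$ and
$$\mathbb E\|\mathbf x_i(t)-\mathbf a^*\|^2\to\mathbb E\|\mathbf A^{-1}\boldsymbol\gamma\|^2=2\sigma^2\|\mathbf A^{-1}\|_F^2.$$
Finally, $\|\mathbf A^{-1}\|_F^2=\mathrm{tr}\big((\mathbf A^\top\mathbf A)^{-1}\big)\le1/\rho_m$, because each of the $n$ eigenvalues of $\mathbf A^\top\mathbf A$ is at least $n\rho_m$. ∎

### C. Proof of Theorem 3

Put $\tau=sh_M^2$. Since $4-\lambda_n>2$, condition (8) gives $\tau<2-\lambda_n$, which is (5). So Theorem 2 applies and proves (i). It remains to compare constants.

Taking the trace of $\frac1n\sum_i\mathbf h_i\mathbf h_i^\top$ gives $\rho_m\le h_M^2/n$, and in particular $s\rho_m\le\tau/n<1$. Condition (8) says precisely that the right-hand sides of the identities
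$$\begin{aligned}
(4-\lambda_n-2\tau)^2-r_1^2&=4\big[2(2-\lambda_n)-\tau(4-\lambda_n)\big],\\
(\lambda_2+s\rho_m)^2-r_2^2&=4\big[s\rho_m\lambda_2-\tau^2\big]
\end{aligned}$$
are positive. As $4-\lambda_n-2\tau>\lambda_n>0$, we obtain $r_1<4-\lambda_n-2\tau$ and $r_2<\lambda_2+s\rho_m$. By definition, $r_1>0$ and $r_2>\lambda_2-s\rho_m$. Substituting these four inequalities in (7) gives
$$-1<\alpha_1<1,\qquad 0<1-s\rho_m<\alpha_2<1.$$
Therefore $0<\alpha<1$ and $1-\alpha<s\rho_m$. By (6),
$$\lim_{t\to\infty}\mathbb E\|\mathbf x_i(t)-\mathbf a^*\|^2\le\frac{2\sigma^2}{\rho_m}\le\frac{2s^2\sigma^2\rho_m}{(1-\alpha)^2}\le\frac{2s^2\sigma^2h_M^2}{n(1-\alpha)^2},$$
which is (ii). ∎

**Remark 1.** The proofs are now complete. On the way to its accuracy theorem, [1] also obtains the contraction rate $q\le\alpha$. We did not need it, but it follows quickly from a scalar form of the splitting used there. Write $\mathbf v=\mathbf c+\mathbf d$, where every block of $\mathbf c$ equals the average of the $\mathbf v_i$. Let $\mathbf K=\mathrm{diag}(\mathbf h_1\mathbf h_1^\top,\dots,\mathbf h_n\mathbf h_n^\top)$. Then $\mathbf c\perp\mathbf d$, $\mathbf c^\top\mathbf K\mathbf c\ge\rho_m\|\mathbf c\|^2$, $\mathbf d^\top\mathbf K\mathbf d\ge0$, and $\|\mathbf K\|=h_M^2$. Hence
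$$\mathbf v^\top\mathbf M\mathbf v\ge s\rho_m\|\mathbf c\|^2-2\tau\|\mathbf c\|\|\mathbf d\|+\lambda_2\|\mathbf d\|^2\ge(1-\alpha_2)\|\mathbf v\|^2,$$
because $1-\alpha_2$ is the least eigenvalue of $\left[\begin{smallmatrix}s\rho_m&-\tau\\-\tau&\lambda_2\end{smallmatrix}\right]$. Together with $\|\mathbf M\|\le\lambda_n+\tau\le1+\alpha_1$, this gives $q\le\alpha$.

## V. Conclusions

We have reproved the privacy and accuracy guarantees of [1] for private marginal payoffs. The noise only moves the fixed point of the iteration, so accuracy reduces to qualitative stability and the covariance of one random vector. Under (5), the step size and the communication graph affect how fast the states converge, but not their limit. The argument relies on the perturbed equation being exactly solvable, and it does not cover schemes that add fresh noise to every message.

## References

[1] L. Wang, K. Ding, Y. Leng, X. Ren, and G. Shi, "Differentially private Nash equilibrium seeking in quadratic network games," *IEEE Trans. Control Netw. Syst.*, 2024, doi: 10.1109/TCNS.2024.3398729.

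[2] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, no. 5, pp. 1403–1417, 2006.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. 3rd Theory of Cryptography Conf.*, pp. 265–284, 2006.

[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, no. 3–4, pp. 211–407, 2014.

[5] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private distributed convex optimization via functional perturbation," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 1, pp. 395–408, 2018.

[6] Y. Chen and G. Shi, "Differentially private games via payoff perturbation," arXiv:2303.11157, 2023.

[7] S. Kar, J. M. F. Moura, and K. Ramanan, "Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, pp. 3575–3605, 2012.

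[8] B. D. O. Anderson, S. Mou, A. S. Morse, and U. Helmke, "Decentralized gradient algorithm for solution of a linear equation," arXiv:1509.04538, 2015.

[9] G. Shi, B. D. O. Anderson, and U. Helmke, "Network flows that solve linear equations," *IEEE Trans. Autom. Control*, vol. 62, no. 6, pp. 2659–2674, 2017.

[10] J. Lei, P. Yi, G. Shi, and B. D. O. Anderson, "Distributed algorithms with finite data rates that solve linear equations," *SIAM J. Optim.*, vol. 30, no. 2, 2020.
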